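# DriftGuard: Order-Optimal Budgets for Multi-Phase Crowdsourcing with Margin-Free Quality Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Crowdsourcing workflows such as Find-Fix-Verify build an answer over several interdependent phases. We determine what a quality guarantee costs in such a workflow, and whether returning to earlier phases makes it cheaper. In our model, micro-tasks have unit price and the agent learns about drafts only through independent noisy votes.

Suppose that in each of $n$ phases, with probability at least $p\le 1/2$, a worker does not lower the approval probability of the draft it receives. We want a total loss of at most $\varepsilon\le 1/16$, with probability at least $1-e^{-\ell}\ge 7/8$. The least budget that guarantees this in every such workflow is

$$\Theta\!\left(\frac{n^3+n^2\ell}{p\,\varepsilon^2}+\frac{\ell\ln^2\ell}{\varepsilon^2}\right).$$

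The lower bound holds for all adaptive policies, and our algorithm DriftGuard attains it without revisiting a phase.

We also prove a fourth-root law, for logistic comparison votes or approval probabilities in $[1/4,3/4]$. Suppose phase $i$ can move quality by at most $s_i\le1$, and let $V=\sum_i s_i^2$. Then no policy with budget $B\ge4n$ improves on an unchecked run by more than $20V^{3/4}B^{1/4}$ in expectation. If the $s_i$ are known, and each phase has draft-independent drift and variance of order $s_i^2$, a loop-free algorithm achieves a constant fraction of the optimal improvement for every $B\ge\max\{4n,1/V\}$.

**Categories and Subject Descriptors**

I.2.11 [**Distributed Artificial Intelligence**]: Multiagent Systems

**General Terms**

Algorithms, Theory, Reliability

**Keywords**

crowdsourcing workflows, noisy verification, budget allocation, lower bounds

## 1. INTRODUCTION

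Many jobs are too large for a single micro-task. They are crowdsourced in phases, with each worker building on what an earlier one produced [4, 7]. The agent that manages the job cannot judge the drafts itself, so it pays further workers to vote on them. Its manager would like to know in advance how much quality a given budget buys, and where the votes should go.

Tran-Thanh, Huynh, Rosenfeld, Ramchurn and Jennings [20] posed this problem for the Find-Fix-Verify (FFV) workflow. Their algorithm, BudgetFix, comes with an error bound of the form $3\exp\{-(B-C_2)/C_1\}$, where $B$ is the budget and the constants require no knowledge of the crowd. They gave no lower bound. As future work, they proposed studying policies with loops, which return to an earlier phase when later evidence casts doubt on it.

No bound of that kind can promise the exactly correct answer, since two answers may be arbitrarily hard to tell apart (see Section 2). It can promise an answer of nearly the target quality. This exposes a difficulty specific to interdependent tasks: losses that are imperceptible in each phase add up along the workflow.

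The cautious remedy is to allow each of the $n$ phases a loss of $\varepsilon/n$, which suggests a budget of order $n^3/\varepsilon^2$. One might hope to spend far less. A vote on a late draft reflects all the earlier phases at once, and an accumulated loss is much easier to detect than its parts. We show that in the worst case neither fact can be exploited. We also determine how far they can be exploited in a given workflow from a natural class. Our contributions, in the model of Section 3, are as follows.

- **The optimal budget.** For workers who do no harm with probability at least $p$, we determine the worst-case budget up to universal constants, jointly in the number of phases, $p$, the accuracy and the confidence (Theorem 3). Loops save at most a constant factor in the worst case.
- **A fourth-root law.** When each phase has bounded influence and votes are regular, the improvement that any policy can buy grows at most like the fourth root of the budget (Theorem 4). With known influences, draft-independent drift and non-degenerate variance, we find the optimal improvement up to a constant for all budgets above a minimum. It is attained by an explicit placement of the votes (Theorem 5).
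- **A method for analysing loops.** We interrupt an arbitrary policy at a geometrically distributed time. The draft it is then examining has a law close to that of unchecked work, phase by phase (Theorem 2). This yields both the cubic lower bound and the fourth-root bound.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents DriftGuard and Section 5 proves it optimal. Section 6 treats the allocation of votes within a given workflow, and Section 7 concludes.

## 2. RELATED WORK

We draw on work in crowdsourcing, bandit problems and search with imperfect verifiers.

**Budget-Constrained Crowdsourcing.** For independent labelling tasks, order-optimal budgets are known [13]. For interdependent tasks, Bernstein et al. [4] introduced FFV, and Dai et al. [7] control iterative workflows by decision-theoretic planning. BudgetFix [20] and its extension to multiple workflows, Budgeteer [21], state error bounds for particular algorithms. We know of no matching lower bound for multi-phase workflows.

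The bound in [20] needs a further hypothesis. It uses the Successive Rejects guarantee [2] with the number of candidates in place of the gap-dependent hardness. To see the problem, let Find be always right, and let two equally frequent fixes have approval probabilities $1/2\pm\Delta$. The assumptions of [20] then hold. Yet for fixed $B$ and $\Delta\to0$, every policy errs with probability at least $1/2-o(1)$ on one of the two symmetric instances. A valid guarantee therefore needs a margin or a tolerance, and we use a tolerance.

**Selecting a Good Candidate.** With one phase, our problem is pure exploration in an infinite-armed bandit. Aziz et al. [3] proved a lower bound of order $\ell/(p\varepsilon^2)$ for it. Grossman and Moshkovitz [11] introduced testing with moving rejection thresholds. Gong and Sellke [10] proved that the optimal hard budget grows like $\ell\ln^2\ell$, and found the asymptotic constant.

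The last term of our formula is thus due to [10, 11]. Our screening test and Lemma 5 adapt their ideas, and we give proofs because we need uniformity in all parameters. What is new is the dependence on the number of phases.

**Search with Imperfect Verifiers.** Backtracking removes logarithmic overheads in noisy search [8], and it limits error amplification when sampling with an approximate verifier [18]. Recent bounds for guided generation [12, 22] concern the approximation error of a reward model. Our noise is statistical and can be reduced at a price. Li [15] studies a particular search loop with noisy re-evaluation. The lower bounds of [1, 16] for searching random trees assume exact observations.

Chen et al. [6] found experimentally that verifying blocks of steps can beat verifying every step, and asked for the best block length. Our algorithm in Section 6 is a block search of this kind. Our contribution there is the optimal block length in our model and the proof that no other policy does substantially better.

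## 3. PROBLEM DEFINITION

We first describe the workflow, and then the budget and the assumptions on the crowd.

### 3.1 The Multi-Phase Workflow

The agent starts with one *draft*, the root, at level 0. It must output a draft at level $n$. It can buy two kinds of micro-task.

**Produce:** a worker receives an existing draft at level $i-1$ and returns a new *child* at level $i$. The worker's identity and choices are represented by a fresh independent *seed*, drawn from a distribution $\rho_i$ on a countable set. A draft $v$ whose ancestry has seeds $z_1,\dots,z_i$ has *fitness* $q(v)=q_i(z_1,\dots,z_i)$. The functions $q_i$ are arbitrary, so a worker's effect may depend on all earlier work. The root has fitness $q_0$.

**Verify:** a worker returns a binary vote, which is independent of everything else given the fitness of the drafts shown. A workflow uses one of two rules.

- An *approval vote* on $v$ equals 1 with probability $q(v)\in[0,1]$.
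- A *comparison vote* on $(u,v)$ equals 1 with probability $1/(1+e^{q(v)-q(u)})$. Here fitness may be any real number.

The agent observes the votes and nothing else about seeds or fitness.

In FFV, Find and Fix are Produce tasks. A Fix response other than No-Fix is also an approval vote on the position found. These approval probabilities are what [20] calls fitness. BudgetFix additionally counts identical answers, whereas we treat open-ended work in which such counts are not available.

### 3.2 The Budget Limited Case

Each micro-task costs one unit, and a policy with integer budget $B$ never buys more than $B$ of them. Prices within a fixed ratio of one another change optimal budgets by at most that ratio.

A policy may be randomised and adaptive, and may extend or verify any existing draft at any time. It is *loop-free* if the levels of the drafts it produces never decrease. It may still alternate between producing and voting within a phase.

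Sections 4 and 5.2 use approval votes and the following assumption alone.

**Assumption 1:** For every draft $v$ below level $n$, a new child $u$ satisfies $q(u)\ge q(v)$ with probability at least $p$.

For example, a text is shortened passage by passage, and each edit has a fair chance of doing no harm. Harmful edits may be arbitrarily large or small. Fix

$$0<p\le\tfrac12,\qquad 0<\varepsilon\le\tfrac1{16},\qquad 0<\delta\le\tfrac18,\qquad \ell=\ln(1/\delta).$$

A level-$n$ draft is *accurate* if its fitness is at least $q_0-\varepsilon$. Let $B^*(n,p,\varepsilon,\delta)$ be the least budget with which one policy, knowing only these four parameters, outputs an accurate draft with probability at least $1-\delta$ in every workflow satisfying Assumption 1.

Section 6 uses the following assumptions instead.

**Assumption 2:** Changing the $i$-th seed changes the fitness of any draft of level at least $i$ by at most $s_i$, where $0<s_i\le1$.

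**Assumption 3:** Given any draft at level $i-1$, the change in fitness to a new child has a mean $\mu_i$ that does not depend on the draft. Its variance is at least $\alpha s_i^2$, where $0<\alpha\le1/4$.

Votes are *regular* if they are comparison votes, or approval votes with all fitness values in $[1/4,3/4]$. Write $\mathrm{kl}(a,b)$ for the relative entropy between Bernoulli laws. If the fitness of each draft shown changes by at most $\Delta$, the old and new laws of a regular vote satisfy

$$\mathrm{kl}\le 6\Delta^2. \tag{1}$$

For approval votes this follows from $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. For comparison votes, a change of $x$ in the log-odds gives relative entropy at most $x^2/8$.

We use standard concentration and information inequalities [5]. Throughout, $c$ denotes a positive universal constant that may change between occurrences.

## 4. THE DriftGuard ALGORITHM

DriftGuard makes several independent passes through the workflow and then selects one of their outputs. Both steps use the same test.

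### 4.1 The Quality Control Procedure

The procedure *Screen* tests a candidate $u$ against a reference $v$. Its parameters are a number of rounds $R$, a base tolerance $h_0\ge0$, and steps $g_1,\dots,g_R\in(0,1]$ with $g_j^2\ge g_{j-1}^2/2$. Put

$$h_j=h_0+g_1+\dots+g_j,\qquad t_j=\lceil 2^{j+3}/g_j^2\rceil .$$

In round $j$, *Screen* buys $t_j$ fresh votes on each draft and forms the empirical estimate $\hat d_j$ of the loss $d=q(v)-q(u)$. It stops and rejects if $\hat d_j>h_j$. It accepts if all $R$ rounds are passed.

**LEMMA 1.** *Screen has the following properties.*

*(a) If $d\le h_0$, it accepts with probability at least $1/2$.*

*(b) If $d\ge h_R$, it accepts with probability at most $\exp\{-t_R(d-h_R)^2\}$.*

*(c) For every $d$ and $j\ge2$, it rejects in round $j$ with probability at most $\exp\{-2^j\}$.*

PROOF. Imagine the votes of all rounds drawn in advance. By Hoeffding's inequality, $\hat d_j$ deviates from $d$ by at least $x$ in a given direction with probability at most $e^{-t_jx^2}$. This gives (b). It also gives (a), since $\sum_{j\ge1} \exp\{-2^{j+3}\}<1/2$.

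Rejection in round $j\ge 2$ implies $\hat d_j-\hat d_{j-1}>g_j$. This difference has mean zero. It is a sum of independent terms whose squared ranges total $2/t_j+2/t_{j-1}\le 2g_j^2/2^j$. Hoeffding's inequality gives (c). □

A *pass* starts at the root. In each phase it repeats the following *trial* until a child is accepted: produce a child of the current draft and screen it against that draft. The accepted child becomes the current draft. The parameters are

$$\eta=\frac{\varepsilon}{16n},\qquad h_0=0,\qquad g_j=\eta\,2^{-j/2},\qquad R=\lceil\log_4(1/p)\rceil .$$

Let $M=125/(p\eta^2)$. The pass is abandoned if its cost would exceed $40nM$.

**LEMMA 2.** *Under Assumption 1, with probability at least $1-e^{-3n}$ a pass returns a level-$n$ draft of fitness at least $q_0-\varepsilon/2$.*

PROOF. Consider the pass without its cost cap, and condition on the history before a phase. The trials of that phase are independent and identically distributed. By Lemma 1(a), each accepts with some probability $a\ge p/2$.

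*Loss.* We have $h_R<2.5\eta$ and $t_R\ge8/(p\eta^2)$. By Lemma 1(b), the loss $d$ of the accepted child satisfies, for $x\ge0$,

$$P\big(d>(3+x)\eta\big)\le\frac2p\exp\Big\{-\frac8p\big(x+\tfrac12\big)^2\Big\}\le\frac2p e^{-2/p}e^{-8x/p}\le e^{-16x}.$$

Hence $\mathbb E e^{d/\eta}\le\frac{16}{15}e^3<e^4$. Iterating over the phases and applying Markov's inequality, the total loss exceeds $8n\eta=\varepsilon/2$ with probability at most $e^{-4n}$.

*Cost.* Since $t_j\le9\cdot4^j/\eta^2$, a trial ending in round $j$ costs at most $25\cdot4^j/\eta^2$. The cost $X$ of a trial is therefore at most $M$. By Lemma 1(c),

$$\mathbb E[X;\text{reject}]\le\frac{25}{\eta^2}\Big(4+\sum_{j\ge2}4^je^{-2^j}\Big)\le pM .$$

Let $\theta=1/(8M)$. Using $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E[e^{\theta X};\text{reject}]\le1-a+p/4\le1-a/2 .$$

Summing over the number of rejections, the cost $Y$ of the phase satisfies $\mathbb Ee^{\theta Y}\le ae^{1/8}/(a/2)<e$. So the total cost exceeds $40nM=5n/\theta$ with probability at most $e^{-4n}$. Finally, $2e^{-4n}\le e^{-3n}$. □

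### 4.2 Selecting the Number of Micro-Tasks

Put $\bar\ell=\ell+2$, $L=\lceil2\bar\ell/n\rceil$ and $m=\lceil4\bar\ell\rceil$. The final selection uses *Screen* with

$$R=\lceil\log_2\bar\ell\rceil,\qquad h_0=\varepsilon/2,\qquad g_j=g=\varepsilon/(4R), \tag{2}$$

and has the cost cap $F=64(4m+2^R)/g^2$.

**Algorithm 1** DriftGuard

1. Run $L$ independent passes, advancing them together one phase at a time.
2. Up to $m$ times, choose uniformly among the drafts returned and screen the choice against the root with parameters (2).
3. Output the first draft accepted. Declare failure if there is none, or if step 2 would cost more than $F$.

**THEOREM 1.** *Suppose that Assumption 1 holds. DriftGuard is loop-free, outputs an accurate draft with probability at least $1-\delta$, and always spends at most*

$$40nML+F=O\!\left(\frac{n^3+n^2\ell}{p\,\varepsilon^2}+\frac{\ell\ln^2\ell}{\varepsilon^2}\right).$$

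PROOF. The cost bound follows from the caps and $nL\le n+2\bar\ell$. By Lemma 2, the probability that at least half of the passes fail is at most $2^Le^{-3nL/2}\le e^{-\bar\ell}$.

Condition on any other outcome of step 1, and consider $m$ independent trials of step 2 without the cap. There are three ways to fail.

First, no trial may accept. Each accepts with probability at least $1/4$, so this has probability at most $e^{-m/4}\le e^{-\bar\ell}$.

Second, an inaccurate draft may be accepted. Here $h_R=3\varepsilon/4$, so by Lemma 1(b) this has probability at most $m\exp\{-t_R\varepsilon^2/16\}\le me^{-8\bar\ell}\le e^{-\bar\ell}$.

Third, the cap may be exceeded. A trial ending in round $j$ costs at most $64\cdot2^j/g^2$. Let $U=2^j$ if it rejects in round $j$, and $U=0$ if it accepts. By Lemma 1(c),

$$\mathbb Ee^{U/2}\le e+\sum_{j\ge2}e^{-2^{j-1}}<3 .$$

The $m$ values of $U$ therefore total more than $4m$ with probability at most $3^me^{-2m}\le e^{-\bar\ell}$. Otherwise the cost up to and including the first acceptance is at most $F$.

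The total failure probability is at most $4e^{-\bar\ell}<\delta$. □

## 5. OPTIMALITY ANALYSIS

We now bound what any policy can achieve. The bounds count only Verify tasks, so they remain true if any finite number of Produce tasks is free. In particular, we may assume that a policy always outputs a level-$n$ draft.

### 5.1 Interrupting a Policy

With loops, a vote cannot be charged to a single phase. A direct mutual information bound [19] avoids this problem, but gives only a budget of order $n^2/\varepsilon^2$ for constant $p$. We instead stop the policy at a random time, a device suggested by discounting in index theory [9]. We then apply the usual bandit change of measure [14] to one seed at a time.

**THEOREM 2.** *Suppose that changing the seed of one level-$i$ draft changes the law of any single vote by relative entropy at most $D_i$. Consider any policy that buys at most $B$ votes, and let $0<\lambda\le1/2$. There is a distribution $\pi$ on seed sequences $z=(z_1,\dots,z_n)$ such that*

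$$P(\text{the output has seeds }z)\le e^{2\lambda B}\,\pi(z), \tag{3}$$

*and, for every phase $i$, seed $x$ and prefix of positive $\pi$-probability,*

$$\pi(z_i=x\mid z_1,\dots,z_{i-1})\le\Lambda_i\,\rho_i(x),\qquad \Lambda_i=1+2\sqrt{D_i/\lambda}+2D_i/\lambda. \tag{4}$$

PROOF. Give each potential draft an address $(j_1,\dots,j_i)$, meaning the $j_i$-th child produced from $(j_1,\dots,j_{i-1})$. Draw the seeds of all addresses in advance. By adding ignored votes, assume that the policy buys exactly $B$.

*Construction of $\pi$.* Let $T$ be independent of everything else, with $P(T=t)=\lambda(1-\lambda)^{t-1}$ for $t\ge1$. Define a level-$n$ address $Z$ as follows.

- If $T>B$, let $Z$ be the output.
- If $T\le B$, choose uniformly among the one or two drafts shown in vote $T$. Extend its address to level $n$ by appending ones.

Let $\pi$ be the law of the seeds along $Z$. The event $T>B$ is independent of the run and has probability $(1-\lambda)^B\ge e^{-2\lambda B}$. This proves (3).

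*Changing one seed.* Fix a level-$i$ address $u$ and the seeds of all other addresses. Write $P_x$ for the law of the run when $u$ has seed $x$. Counting $u$ among its own descendants, put

$$w_u(x)=P_x(Z\text{ is a descendant of }u).$$

We claim that $w_u(x)\le\Lambda_iw_u(y)$ for all $x,y$. Let $A_t$ be the event that vote $t$ shows a descendant of $u$. By construction,

$$w_u(y)\ge\frac\lambda2\sum_{t=1}^B(1-\lambda)^{t-1}P_y(A_t). \tag{5}$$

The address $Z$ is determined by the record consisting of $T$, the policy's coins, the uniform choice above, and the first $\min\{T-1,B\}$ votes. Given the past, vote $t$ has the same law under $P_x$ and $P_y$ unless $A_t$ occurs. By the chain rule and (5), the relative entropy of the record under $P_y$ with respect to $P_x$ is at most

$$D_i\sum_{t=1}^B(1-\lambda)^tP_y(A_t)\le\frac{2D_i}{\lambda}\,w_u(y).$$

By data processing,

$$\mathrm{kl}\big(w_u(y),w_u(x)\big)\le\frac{2D_i}{\lambda}\,w_u(y). \tag{6}$$

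The factor $w_u(y)$ on the right is what the interruption provides. It lets us compare the two probabilities however small they are.

If $w_u(y)=0$, then (6) forces $w_u(x)=0$. Otherwise let $K=w_u(x)/w_u(y)$, where we may assume $K\ge1$. The inequality $\mathrm{kl}(a,b)\ge a\ln(a/b)+b-a$ turns (6) into

$$K-1-\ln K\le 2D_i/\lambda .$$

The left side is at least $(\ln K)^2/2$, so $\ln K\le2\sqrt{D_i/\lambda}$. Substituting this back gives $K\le\Lambda_i$, as claimed.

*Summing over addresses.* Fix a prefix $z_{<i}$. Let $E_u$ be the event that the ancestors of $u$ at levels $1,\dots,i-1$ have these seeds. Put

$$W(x)=\sum_{u\text{ at level }i}\mathbb E\big[\mathbb I(E_u)\,w_u(x)\big],$$

where each expectation is over the seeds other than that of $u$. Since seeds are independent, $\pi(z_{<i},x)=\rho_i(x)W(x)$. The claim gives $W(x)\le\Lambda_iW(y)$ for every $y$. Averaging over $y\sim\rho_i$ gives $W(x)\le\Lambda_i\pi(z_{<i})$, which is (4). □

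### 5.2 Cost versus Accuracy

Each of the next three lemmas exhibits one workflow that satisfies Assumption 1 and has fitness in $[1/4,3/4]$. The policy may know which workflow it faces.

**LEMMA 3.** *Let $n\ge9$. There is a workflow in which every policy with $B\le cn^3/(p\varepsilon^2)$ votes is accurate with probability at most $e^{-n/64}$.*

PROOF. Let each seed be 1 with probability $p$ and 0 otherwise. With $\eta=8\varepsilon/n$, give a draft fitness $3/4-\eta\cdot(\text{number of zero seeds})$. An accurate output has at most $n/8$ zeros.

Apply Theorem 2 with $D_i=6\eta^2$ and $\lambda=300p\eta^2\le1/2$. Then

$$p\Lambda_i=p+2\sqrt{p/50}+2/50<3/4 .$$

Under $\pi$, each seed is therefore zero with conditional probability at least $1/4$. By Hoeffding's inequality, there are at most $n/8$ zeros with $\pi$-probability at most $e^{-n/32}$. By (3), the policy is accurate with probability at most

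$$\exp\{38400\,p\varepsilon^2B/n^2-n/32\}.$$

Take $c=1/(64\cdot38400)$. □

**LEMMA 4.** *For every $n$, we have $B^*\ge n^2\ell/(864\,p\varepsilon^2)$.*

PROOF. Use the same seeds, and let $H(v)$ be the number of consecutive ones at the end of the seed sequence of $v$. With $\eta=2\varepsilon/n$, give a level-$i$ draft fitness $3/4-\eta(i-H(v))$. A child with seed 1 has the fitness of its parent. An output whose last seed is 0 is inaccurate.

Let $P$ be the true joint law of seeds, coins and votes. Let $Q$ be the law in which a vote on a level-$i$ draft instead has mean $3/4-\eta i$. Under $Q$, the policy's actions are independent of the seeds. Its output therefore ends in 0 with probability $1-p\ge1/2$, and the draft shown in each vote satisfies

$$\mathbb E_QH^2\le\sum_{k\ge1}(2k-1)p^k\le6p .$$

By (1) and the chain rule, $\mathrm{KL}(Q\|P)\le36Bp\eta^2$. If the policy fails with probability at most $\delta$, data processing gives $\mathrm{KL}(Q\|P)\ge\ell/2-\ln2\ge\ell/6$. Combining these proves the lemma. □

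The third bound is a non-asymptotic version, without the sharp constant, of the lower bound of Gong and Sellke [10]. Following their idea, we let candidates appear to deteriorate as they are examined.

**LEMMA 5.** *Let $\ell\ge264$ and $J=\lfloor\log_2(\ell/132)\rfloor$. For every $n$, we have $B^*\ge\ell J^2/(264\,\varepsilon^2)$.*

PROOF. Put $\gamma=2\varepsilon/J$. The first seed equals $k\ge0$ with probability $2^{-k-1}$ and gives fitness $f(k)=\max\{3/4-\gamma k,1/4\}$. The root has fitness $3/4$, and later phases leave fitness unchanged.

In effect, the policy samples at most $B+1$ independent candidates $a$ with seeds $k_a$. It fails if it selects one with $k_a\ge J$. By conditioning on its coins, it suffices to bound the failure probability of a deterministic policy.

For $1\le j\le J$ let $t_j=2^j\lceil\gamma^{-2}\rceil$, and put $j(m)=|\{j:t_j\le m\}|$. Make the policy finish with $t_J$ extra votes on its selection. It then uses at most $B'=B+t_J$ votes, of which $N_a$ concern candidate $a$.

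Let $P$ be the true law of seeds and votes $(\mathbf k,\mathbf y)$. Under $Q$ the seeds have the same law, but a candidate that has already received $m$ votes is approved with probability $f(k_a+j(m))$. Put $k_a'=k_a+j(N_a)$. The votes determine every $N_a$, so the map $(\mathbf k,\mathbf y)\mapsto(\mathbf k',\mathbf y)$ is injective. Its image consists of failures. By Jensen's inequality,

$$P(\text{failure})\ge\exp\Big\{-\mathbb E_Q\ln\frac{Q(\mathbf k,\mathbf y)}{P(\mathbf k',\mathbf y)}\Big\}. \tag{7}$$

Write $y_{a,0},y_{a,1},\dots$ for the votes on $a$, and $b(\cdot\,;x)$ for the Bernoulli mass function with mean $x$. By telescoping, the logarithm in (7) equals

$$\sum_a\sum_{l=1}^{j(N_a)}\left[\ln2+\sum_{m<t_l}\ln\frac{b(y_{a,m};f(k_a+l-1))}{b(y_{a,m};f(k_a+l))}\right].$$

Each inner logarithm is affine in $y_{a,m}$, with a slope in $[0,6\gamma]$ that does not depend on $m$. By (1), its value at the point $f(k_a+l-1)$ is at most $6\gamma^2$.

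Let $S_{a,l}$ be the sum of $y_{a,m}-f(k_a+j(m))$ over $m<\min\{t_l,N_a\}$. We have $\sum_{m<t_l}(l-1-j(m))=\sum_{j<l}t_j\le t_l$. Each bracket is therefore at most

$$\ln2+12\gamma^2t_l+6\gamma|S_{a,l}|\le16\gamma^2t_l+3S_{a,l}^2/t_l .$$

Under $Q$, the terms of $S_{a,l}$ are martingale differences of variance at most $1/4$, so $\sum_a\mathbb E_QS_{a,l}^2\le B'/4$ for each $l$. Also $\sum_{l\le j(N_a)}t_l\le2N_a$ and $\sum_l1/t_l\le\gamma^2$. The expectation in (7) is thus at most $33\gamma^2B'$.

Failure probability at most $\delta$ now requires

$$\ell\le33\gamma^2B+66\cdot2^J\le33\gamma^2B+\ell/2,$$

which is the stated bound. □

**THEOREM 3.** *For all $n\ge1$, $0<p\le1/2$, $0<\varepsilon\le1/16$ and $0<\delta\le1/8$, with $\ell=\ln(1/\delta)$,*

$$B^*(n,p,\varepsilon,\delta)=\Theta\!\left(\frac{n^3+n^2\ell}{p\,\varepsilon^2}+\frac{\ell\ln^2\ell}{\varepsilon^2}\right).$$

*The implied constants are universal, and a loop-free policy attains the bound.*

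PROOF. Theorem 1 is the upper bound. Lemmas 3, 4 and 5 give the three terms of the lower bound, where for Lemma 3 we use $e^{-9/64}<7/8$. If $n<9$, Lemma 4 also covers the first term. If $\ell<264$, it also covers the last. □

When $\ell\le e^n$ the last term can be dropped. The optimal budget then has the form $C_2+C_1\ln(1/\delta)$ sought in [20], with $C_1=\Theta(n^2/(p\varepsilon^2))$ and $C_2=\Theta(n^3/(p\varepsilon^2))$. Moreover, by Lemmas 2 and 3, a constant-factor change in budget around $C_2$ moves the worst-case success probability from $e^{-\Omega(n)}$ to $1-e^{-\Omega(n)}$.

## 6. TASK ALLOCATION

We now fix a workflow and ask how much a budget can improve it, even when the budget is too small to control every phase. Let $\bar q$ be the expected fitness of an unchecked run, which uses one Produce task per phase. The *gain* of a policy with output $\hat v$ is $\mathbb Eq(\hat v)-\bar q$.

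Under Assumption 2, let $V=\sum_is_i^2$, and let $r$ be the unique positive solution of

$$r^3B=\sum_{i=1}^n\min\{s_i,\ s_i^2/r\}. \tag{8}$$

Write $\Phi(B)$ for the common value of the two sides. Since $r^4B\le V$,

$$\Phi(B)\le V^{3/4}B^{1/4},\qquad\text{with equality if }B\le V/\max_is_i^4 .$$

### 6.1 The Fourth-Root Law

**THEOREM 4.** *Suppose that votes are regular, Assumption 2 holds and $B\ge4n$. Every policy with at most $B$ votes has gain at most $20\Phi(B)\le20V^{3/4}B^{1/4}$. Moreover, for $x\ge0$,*

$$P\big(q(\hat v)-\bar q\ge20\Phi(B)+xr\big)\le e^{-x}.$$

PROOF. By (8), $r^3\le n/B\le1/4$, so $r^2<1/2$. Apply Theorem 2 with $\lambda=r^2$ and $D_i=6s_i^2$.

Write $q_n(z)-\bar q=\sum_i\Delta_i$ for the Doob martingale decomposition under independent seeds. Given $z_{<i}$, the variable $\Delta_i$ has $\rho_i$-mean zero and lies in an interval of length $s_i$.

If $s_i>r$, we use the bound $e^{\Delta_i/r}\le e^{s_i/r}$. If $s_i\le r$, then $\Lambda_i-1\le17s_i/r$. Applying (4) to the nonnegative variable $\Delta_i-\inf_{z_i}\Delta_i$ gives

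$$\mathbb E_\pi[\Delta_i\mid z_{<i}]\le(\Lambda_i-1)s_i\le17s_i^2/r .$$

Hoeffding's lemma then gives $\mathbb E_\pi[e^{\Delta_i/r}\mid z_{<i}]\le\exp\{18s_i^2/r^2\}$.

Iterating over the phases and using (3) and (8),

$$\mathbb E\,e^{(q(\hat v)-\bar q)/r}\le\exp\{2r^2B+18\Phi(B)/r\}=\exp\{20\Phi(B)/r\}.$$

Jensen's and Markov's inequalities give the two claims. □

### 6.2 Placing the Votes

One Verify task yields a $\pm1$ *signal* about $d=q(u)-q(u')$. With comparison votes, use the vote itself. With approval votes, vote on $u$ or $u'$ according to a fair coin, and reverse the sign for $u'$. The signal has mean $\tanh(d/2)$ or $d$, respectively. In both cases the mean has the sign of $d$ and magnitude at least $0.4\min\{|d|,1\}$.

**Algorithm 2** BlockDuel

1. Compute $r$ from (8). Scan the phases in order, closing a block as soon as its sum of $s_i^2$ reaches $r^2$. Add any leftover phases to the last block.
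2. Let $k$ be the number of blocks, and let $m$ be the largest odd integer not exceeding $B/(2k)$.
3. For each block in turn, extend the current draft through the block twice, independently. Keep the extension favoured by the majority of $m$ signals.

**THEOREM 5.** *Suppose that votes are regular, Assumptions 2 and 3 hold, the $s_i$ are known, and $B\ge\max\{4n,1/V\}$. BlockDuel is loop-free, spends at most $B$, and has gain at least $c\alpha^3\Phi(B)$. Hence, for fixed $\alpha$, the optimal gain over all policies is $\Theta(\Phi(B))$ in every such workflow.*

PROOF. Since $r^4\le V/B\le V^2$, at least one block closes. The two extensions can be advanced together, so the policy is loop-free. Its cost is $2n+km\le B$.

For a block $I$, put $\tau_I=\sum_{i\in I}s_i^2\ge r^2$ and $\Phi_I=\sum_{i\in I}\min\{s_i,s_i^2/r\}$. The block has at most one phase with $s_i\ge r$, and its other phases contribute less than $3r^2$ to $\tau_I$. Therefore

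$$r\le\Phi_I\le\sqrt{\tau_I}+3r\le4\sqrt{\tau_I}. \tag{9}$$

It follows that $k\le\Phi(B)/r=r^2B$. Since also $k\le n\le B/4$, we get $m\ge B/(6k)\ge1/(6r^2)$.

Condition on the draft $v$ at the start of the block. Let $u,u'$ be its two extensions and $d=q(u)-q(u')$. By Assumption 3, $d$ is a sum of martingale differences and $\mathbb Ed^2\ge2\alpha\tau_I$. The Azuma–Hoeffding inequality gives $P(|d|\ge x)\le2e^{-x^2/\tau_I}$, so $\mathbb Ed^4\le4\tau_I^2$. By the Paley–Zygmund inequality [17],

$$P\big(|d|\ge\sqrt{\alpha\tau_I}\big)\ge\alpha^2/4. \tag{10}$$

The majority of $m=2j+1$ independent signals of mean $\beta\ge0$ has mean at least $c\min\{1,\beta\sqrt m\}$. Indeed, the derivative of its mean in $\beta$ is $m\binom{2j}{j}4^{-j}(1-\beta^2)^j$. This is nonnegative, and at least $c\sqrt m$ for $\beta\le1/\sqrt m$.

Let $\sigma\in\{\pm1\}$ be the majority. Then $\mathbb E[\sigma d\mid d]\ge0$ always. On the event in (10), we have $\min\{|d|,1\}\ge r\sqrt\alpha$, and so $\mathbb E[\sigma d\mid d]\ge c\sqrt\alpha\,|d|$.

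The draft that is kept has fitness $(q(u)+q(u')+\sigma d)/2$. Its expectation is therefore at least

$$q(v)+\sum_{i\in I}\mu_i+c\alpha^3\sqrt{\tau_I}.$$

Sum over the blocks, using $\bar q=q_0+\sum_i\mu_i$ and (9). This proves the bound on the gain, and Theorem 4 gives the matching upper bound. □

For $\max\{4n,1/V\}\le B\le V/\max_i s_i^4$, the resulting rule is simple. The agent should place about $\sqrt{BV}$ checkpoints, evenly spaced in accumulated $s_i^2$, and buy about $\sqrt{B/V}$ votes at each.

### 6.3 Comparison with Fixed Allocations

The spacing of the checkpoints can change the gain by a polynomial factor. Let the root have approval probability $1/2$, let each phase add an independent fair $\pm1/(4n)$, and take $B=n^2$ with $n\ge4$. Then $s_i=s=1/(2n)$, and the optimal gain is $\Theta(n^{-1/4})$ by Theorem 5. The two usual allocations do worse.

- **Voting only at the end.** The policy selects among at most $B$ independent complete runs. By the sub-Gaussian maximal inequality, its gain is $O(\sqrt{V\ln B})=O(\sqrt{(\ln n)/n})$.
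- **Committing in every phase.** In phase $i$, the policy spends a preassigned number $b_i$ of votes on children of the current draft and keeps one. Compare this with votes that ignore the new seeds, which give no gain. By (1) and Pinsker's inequality, the phase gains at most $s^2\sqrt{3b_i}$. The total is at most $s^2\sqrt{3nB}=O(n^{-1/2})$.

## 7. CONCLUSIONS

We determined, up to universal constants, the budget needed for a margin-free quality guarantee when workers do no harm with probability at least $p$. The budget is cubic in the number of phases, and loops do not reduce its order in the worst case. For regular votes and phases of bounded influence, we showed that the achievable gain grows at most like the fourth root of the budget. Under Assumption 3, and above a minimum budget, a loop-free block allocation is optimal up to a constant.

These results do not say that loops are useless in every workflow. With a margin, backtracking can save logarithmic factors [8]. Our model also assumes independent votes, comparable prices and no information from repeated answers. We have not optimised the constants or run experiments. Natural next steps are to allow prices that differ greatly between phases, and to learn the influences $s_i$ while the workflow runs.
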